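\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setenumerate{label=(\alph*)}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}
\newcommand{\Oh}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rad}{rad}

\title{Regularizing networks attain the minimax error\\ for nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

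\begin{document}
\maketitle

\begin{abstract}
Regularizing networks apply uniformly Lipschitz networks with a data-consistent limit to the output of a classical regularization method. Boink, Haltmeier, Holman and Schwab proved that they inherit the convergence rate of that method. We show that they can attain the minimax error, up to factors tending to one in the error and in the noise level, however slowly the classical method converges. This holds for arbitrary forward maps on separable infinite-dimensional Banach spaces. The main tool is a problem-independent layer that stores the data in a perturbation of the initial reconstruction no larger than its error bound. We determine the exact trade-off between the size of this perturbation, the Lipschitz constants and the guaranteed H\"older rate. In particular, the perturbation cannot be made smaller in general. For nonlinear Tikhonov regularization under H\"older source conditions it is not needed: one family of regularizing networks improves the rate $\delta^{1/2}$ to $\delta^{2\mu/(2\mu+1)}$ for all smoothness indices $\mu\ge1/2$ at once.
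\end{abstract}

\section{Introduction}

Consider a mapping $F\colon D\subseteq X\to Y$ between real separable Banach spaces, where $\dim X=\infty$. Our task is to
\begin{equation}\label{eq:ip}
\text{estimate } x\in D \text{ from data } y \text{ with } \norm{F(x)-y}\le\delta .
\end{equation}
A classical regularization method $G^\delta\colon Y\to X$ approximates a right inverse $G_0$ of $F$. We study two-step methods, in which an initial reconstruction is passed to a network $\Phi^\delta\colon X\to X$. Their quality on a signal class $M$ is measured by the worst-case error $\Err(\,\cdot\,,\delta,M)$. The benchmark is the minimax error $\Err^*(\delta,M)$, the infimum of the worst-case error over all mappings $Y\to X$.

\subsection*{Background}

For linear problems, convergence rates for two-step methods go back to the null space networks of Schwab, Antholzer and Haltmeier \cite{SAH19}; see \cite{HH26} for a recent account. The nonlinear theory is due to Boink, Haltmeier, Holman and Schwab \cite{BHHS}. Suppose that $G^\delta$ is stable and converges at rate $\delta^r$ on a set $X_0$, and that uniformly Lipschitz networks $\Phi^\delta$ approach a data-consistent network $\Phi_0$ at the same rate. Their Theorem~3.4 states that
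\begin{equation}\label{eq:old}
\Err(\Phi^\delta G^\delta,\delta,\Phi_0(X_0))=\Oh(\delta^r).
\end{equation}
For Tikhonov regularization they obtain $r=1/2$ \cite[Corollary 3.6]{BHHS}. For linear $F$, Frikel, G\"oppel and Haltmeier \cite{FGH} allow corrections with a bounded effect on the data and replace Lipschitz bounds by calmness. Their rate is again at most that of the first step. The rates in \cite{SAH20}, also for linear $F$, are limited by the qualification of the first step, and rates for Tikhonov regularization with a general learned component are left open there.

Optimal recovery describes $\Err^*$ through Chebyshev centers \cite{MR77,GCAH}. The resulting decoders act on the data and need not be continuous. Robust networks acting on the data are constructed in \cite{LP} when the inverse is Lipschitz on a finite-dimensional class, and conflicts between accuracy and stability are studied in \cite{GAHA,ENML}. These results do not say how close uniformly Lipschitz post-processing can come to $\Err^*$.

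\subsection*{Regularizing networks with minimax error}

Of the rate assumptions behind \eqref{eq:old} we keep only that $G^\delta$ converges uniformly on $X_0$, with some error bound $\tau(\delta)\to0$. We replace $G^\delta(y)$ by $H^\delta(y)=E^\delta(y,G^\delta(y))$. The continuous \emph{encoding layer} $E^\delta$ moves $G^\delta(y)$ by at most $\tau(\delta)$. Given this amplitude, it does not depend on $F$, $G^\delta$, $\Phi_0$ or the signal class. For every $M\subseteq\Phi_0(X_0)$, Theorem~\ref{thm:main} provides networks with
\begin{equation}\label{eq:new}
\Err(\Phi^\delta H^\delta,\delta,M)\le(1+\kappa)\,\Err^*((1+\kappa)\delta,M),
\end{equation}
where $\kappa=\kappa(\delta)>0$ is fixed in advance and may tend to zero arbitrarily fast. The Lipschitz constants of $\Phi^\delta$ are at most an absolute multiple of that of $\Phi_0$, and $\Phi^\delta-\Phi_0=\Oh(\tau(\delta))$ uniformly on $X$. So for $\tau(\delta)=\Oh(\delta^r)$ the method satisfies the assumptions of \eqref{eq:old}, and its error is essentially the least possible.

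Two results complement \eqref{eq:new}. Theorem~\ref{thm:tik} removes the saturation of nonlinear Tikhonov regularization by post-processing alone. Theorem~\ref{thm:sharp} gives the best rate that can be guaranteed for a prescribed size of the perturbation and a prescribed growth of the Lipschitz constants. With bounded Lipschitz constants and perturbations of size $\delta^a$, this is the minimax rate if $a\le r$, and exactly the rate \eqref{eq:old} if $a>r$.

As in the analysis of \cite{BHHS}, a network here is a Lipschitz mapping. We construct such mappings, and make no claim about gradient training of a prescribed finite architecture. That networks can hide information in faint perturbations of an image was observed empirically in \cite{CZS}.

\subsection*{Outline}

Section~\ref{sec:conv} constructs the encoding layer and proves convergence. Section~\ref{sec:rates} contains the main theorem and refinements for Hilbert spaces. Section~\ref{sec:problems} treats Tikhonov regularization and sharpness, and Section~\ref{sec:concl} concludes.

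\section{Convergence of encoded networks}\label{sec:conv}

From now on $X$, $Y$ and $F$ are as in \eqref{eq:ip}. We fix a right inverse $G_0\colon F(D)\to D$ and put $Z=G_0F(D)$. Noise levels range over an interval $(0,\delta_0]$ with $\delta_0\le1$, and $\norm{\cdot}_\infty$ is the supremum norm of a mapping.

\subsection{Regularizing networks}

Following \cite{HH26}, we absorb the parameter choice into the method.

\begin{definition}[Regularization method]
Mappings $G^\delta\colon Y\to X$ form a regularization method for $G_0$ if, for every $z\in Z$,
\[
\sup\{\norm{G^\delta(y)-z}\mid\norm{y-F(z)}\le\delta\}\to0\quad\text{as }\delta\to0 .
\]
\end{definition}

This covers a posteriori parameter choices. If every $G^\delta$ is continuous, the family is a regularization in the sense of \cite{BHHS}, with parameter $\alpha=\delta$.

\begin{definition}[Regularizing networks]
A Lipschitz mapping $\Phi_0\colon X\to X$ is data-consistent if $\Phi_0(z)\in D$ and $F\Phi_0(z)=F(z)$ for all $z\in Z$. The mappings $\Phi^\delta H^\delta$ are regularizing networks with limit $\Phi_0$ if
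\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $(H^\delta)$ is a regularization method for $G_0$;
\item $\sup_\delta\Lip(\Phi^\delta)<\infty$;
\item $\norm{\Phi^\delta-\Phi_0}_\infty\to0$ as $\delta\to0$.
\end{enumerate}
\end{definition}

Condition (R3) demands more than the pointwise condition in \cite{BHHS}. As shown there, such networks form a regularization method for $\Phi_0G_0$. Indeed,
\[
\norm{\Phi^\delta H^\delta(y)-\Phi_0(z)}\le\norm{\Phi^\delta-\Phi_0}_\infty+\Lip(\Phi_0)\norm{H^\delta(y)-z}.
\]
We fix a regularization method $(G^\delta)$ for $G_0$ and a data-consistent $\Phi_0$ that is $L$-Lipschitz, $L>0$.

\subsection{Encoding layers}

Put $c_0=2561$. We have not tried to optimize this constant.

\begin{definition}[Encoding layer]
An encoding layer of amplitude $\tau>0$ and resolution $\eta>0$ consists of a continuous mapping $E\colon Y\times X\to X$, points $(y_j,z_j)\in Y\times X$ and functions $\varphi_j\colon X\to[0,1]$, $j\in\mathbb N$, such that for all $y\in Y$ and $z,u,u'\in X$:
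\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item $\norm{E(y,z)-z}\le\tau$.
\item $\sum_j\varphi_j(u)\le1$ and $\sum_j|\varphi_j(u)-\varphi_j(u')|\le c_0\norm{u-u'}/\tau$. Moreover, $\varphi_j(u)=0$ if $\norm{u-z_j}\ge3\tau$.
\item $\sum_j\varphi_j(E(y,z))=1$. If $\varphi_j(E(y,z))>0$, then $\norm{y-y_j}<\eta$ and $\norm{z-z_j}<\tau$.
\end{enumerate}
\end{definition}

Thus $y$ can be read off from $E(y,z)$ to accuracy $\eta$, by functions whose Lipschitz bound does not depend on $\eta$. We store $y$ in Euclidean quotients of $X$. These come from Dvoretzky's theorem, by which every infinite-dimensional Banach space contains, for each $n$, a subspace $2$-isomorphic to Euclidean $\R^n$ \cite{BL}. The next proof also uses Mazur's construction of basic sequences and a Bartle--Graves type selection. A related use of infinite dimension is Bates' construction of Lipschitz surjections between Banach spaces \cite{Bates}. We write $|\cdot|$ for the Euclidean norm.

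\begin{lemma}\label{lem:blocks}
There are linear maps $Q_n\colon X\to\R^n$ and continuous maps $S_n\colon\R^n\to X$, $n\ge1$, such that $\norm{Q_n}\le1$, $|Q_nz|\to0$ for every $z\in X$, and
\[
\norm{S_n(v)}\le8|v|,\qquad Q_nS_n(v)=v,\qquad Q_mS_n(v)=0\quad(m\ne n).
\]
\end{lemma}

\begin{proof}
Let $(d_k)$ be dense in $X$. Suppose that $Q_m$ and $S_m$ have been constructed for $m<n$, and that the range of each $S_m$ spans a finite-dimensional space. Let $W\subseteq X^*$ be the span of the coordinate functionals of these $Q_m$, and let $V=\bigcap_{m<n}\ker Q_m$, so that $V^\perp=W$. As $\dim W<\infty$, there is a finite subset $N$ of the unit ball of $X$ with $\norm h\le2\max_{z\in N}|h(z)|$ for all $h\in W$.

The functionals vanishing on $N$, on $d_1,\dots,d_n$ and on the ranges of $S_1,\dots,S_{n-1}$ form a closed subspace of $X^*$ of finite codimension. Dvoretzky's theorem gives a linear map $J$ from $\R^n$ into this subspace with $|a|/2\le\norm{Ja}\le|a|$. Define $Q_n$ by $\ip{Q_nz}{a}=(Ja)(z)$. Then $\norm{Q_n}\le1$, $Q_nS_m=0$ for $m<n$, and $Q_nd_k=0$ for $k\le n$. The last property ensures that $|Q_nz|\to0$ for all $z$.

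For $h\in W$ we have $\norm h\le2\norm{h+Ja}$, and hence $|a|/2\le\norm{Ja}\le3\norm{h+Ja}$. By the Hahn--Banach theorem,
\[
\norm{(Ja)|_V}=\operatorname{dist}(Ja,W)\ge|a|/6 .
\]
The left side is the support function of the image under $Q_n$ of the unit ball of $V$. This convex set therefore contains the open ball of radius $1/6$. So each unit vector of $\R^n$ has a preimage in $V$ of norm at most $7$.

Let $T\colon\R^n\to V$ be a linear right inverse of $Q_n$. Cover the unit sphere by finitely many open balls of radius $1/\norm T$ with centers $v_i$ on the sphere. Take a subordinate continuous partition of unity $(\beta_i)$ and preimages $u_i\in V$ of $v_i$ with $\norm{u_i}\le7$. For $|v|=1$ set
\[
S_n(v)=\sum_i\beta_i(v)\bigl(u_i+T(v-v_i)\bigr),
\]
and extend by positive homogeneity. Then $S_n$ is continuous, $Q_nS_n(v)=v$ and $\norm{S_n(v)}\le8|v|$. Its range lies in a finite-dimensional subspace of $V$, which completes the induction.
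\end{proof}

\begin{proposition}[Existence of encoding layers]\label{prop:enc}
Encoding layers exist for all $\tau,\eta>0$.
\end{proposition}

\begin{proof}
Passing to $cE(y,z/c)$, $\varphi_j(u/c)$ and $cz_j$ multiplies the amplitude by $c$. We may therefore assume $\tau=40$. Let $\chi(t)=\min\{1,\max\{0,t\}\}$, and identify $\R^n$ with the sequences supported in $\{1,\dots,n\}$.

\emph{Step 1: The information to be stored.}
Let $((y_j,z_j))_j$ be dense in $Y\times X$. Metric spaces are paracompact, so there is a locally finite continuous partition of unity $p=(p_j)$ on $Y\times X$ such that $p_j(y,z)>0$ implies $\norm{y-y_j}<\eta$ and $\norm{z-z_j}<\tau$. Put $v=(\sqrt{p_j})_j$, so that $|v|=1$.

By local finiteness and Lemma~\ref{lem:blocks}, each point has an open neighborhood $U$ and an integer $n_U\ge1$ such that
\begin{equation}\label{eq:free}
v(y,z)\in\R^n\quad\text{and}\quad|Q_nz|\le1/4
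\end{equation}
for all $(y,z)\in U$ and $n\ge n_U$. Take a locally finite partition of unity $(\beta_U)$ subordinate to these neighborhoods, and let $\lambda=3+\sum_U\beta_Un_U$. Then $\lambda\ge4$ is continuous, and \eqref{eq:free} holds whenever $n\ge\lambda(y,z)-3$.

\emph{Step 2: Writing.}
Omitting the argument $(y,z)$, set $t_n=\chi(2-2|n-\lambda|)$, $s_n=\chi(2-|n-\lambda|)$ and
\[
E(y,z)=z+\sum_{n\ge1}S_n(t_nv-s_nQ_nz).
\]
Only indices with $|n-\lambda|<2$ contribute. The sum is thus locally finite, and $E$ is continuous. There are at most four such indices, and by \eqref{eq:free} each term has norm at most $8\cdot\frac54=10$. This proves (E1). For $u=E(y,z)$ we have $Q_nu=t_nv+(1-s_n)Q_nz$, and therefore
\begin{equation}\label{eq:read}
\begin{aligned}
Q_nu&=t_nv&&\text{if }|n-\lambda|<1,\\
|Q_nu|&\le1/4&&\text{if }|n-\lambda|\ge1\text{ and }n\ge\lambda-3 .
\end{aligned}
\end{equation}

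\emph{Step 3: Reading.}
We locate the stored vector by looking for the last large $Q_nu$. For $u\in X$ let
\[
g_n(u)=\min\Bigl\{\chi(2|Q_nu|-1),\ \chi\bigl(2-4\sup_{m\ge n+2}|Q_mu|\bigr)\Bigr\}.
\]
Each $g_n$ is $4$-Lipschitz. If $g_n(u)>0$, then $|Q_nu|>1/2$, and $|Q_mu|<1/2$ for $m\ge n+2$. Hence at most two of the numbers $g_n(u)$ are nonzero.

Let $\pi(a)=(a_j^2/|a|^2)_j\in\ell^1$ be the normalized Mazur map. For $|a|,|a'|\ge1/2$, the Cauchy--Schwarz inequality gives
\[
\norm{\pi(a)-\pi(a')}_1\le2\bigl|a/|a|-a'/|a'|\bigr|\le4|a-a'| .
\]
Put $f_n(u)=g_n(u)\pi(Q_nu)$, read as $0$ if $g_n(u)=0$. This map is $8$-Lipschitz into $\ell^1$: use the two bounds if $g_n$ is positive at both points, and only the bound for $g_n$ otherwise. At most four indices contribute at two given points, so $f=\sum_nf_n$ is $32$-Lipschitz. The radial retraction onto the unit ball of a normed space is $2$-Lipschitz, so $\hat f=f/\max\{1,\norm f_1\}$ is $64$-Lipschitz. Define
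\[
\varphi_j(u)=(\hat f(u))_j\,\chi(3-\norm{u-z_j}/\tau).
\]
The map $(\varphi_j)_j\colon X\to\ell^1$ has Lipschitz constant at most $64+1/\tau=c_0/\tau$, and (E2) follows.

\emph{Step 4: Reading inverts writing.}
Let $u=E(y,z)$ and choose an integer $k$ with $|k-\lambda|\le1/2$. By \eqref{eq:read}, $|Q_ku|=1$ and $g_k(u)=1$. In particular $g_n(u)=0$ for $n\le k-2$. If $n\ge k-1$ and $g_n(u)>0$, then \eqref{eq:read} forces $Q_nu=t_nv$ with $t_n>0$, so that $\pi(Q_nu)=p(y,z)$. Thus $f(u)=(\sum_ng_n(u))\,p(y,z)$ with $\sum_ng_n(u)\ge1$, and $\hat f(u)=p(y,z)$. If $p_j(y,z)>0$, then $\norm{u-z_j}<2\tau$. Hence $\varphi_j(u)=p_j(y,z)$ for all $j$, which proves (E3).
\end{proof}

Infinite dimension is necessary here unless $Y=\{0\}$. Indeed, by (E1)--(E3), $E(\cdot,0)$ maps a $2\eta$-separated sequence to a bounded $2\tau/c_0$-separated sequence.

\subsection{Convergence analysis}

Given an encoding layer, a network $\Phi$ and weights $w=(w_j)_j$ in $X$, define
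\begin{equation}\label{eq:net}
\Phi[w](u)=\Phi(u)+\sum_j\varphi_j(u)\bigl(w_j-\Phi(u)\bigr).
\end{equation}

\begin{lemma}\label{lem:net}
Suppose that $\Lip(\Phi)\le\Lambda$ and $\norm{w_j-\Phi(z_j)}\le\beta$ for all $j$. Then
\[
\norm{\Phi[w]-\Phi}_\infty\le\beta+3\Lambda\tau,\qquad\Lip(\Phi[w])\le\Lambda+c_0(\beta/\tau+3\Lambda).
\]
\end{lemma}

\begin{proof}
If $\varphi_j(u)>0$, then $\norm{w_j-\Phi(u)}\le\beta+3\Lambda\tau$ by (E2). So the series converges and the first bound holds. Given $u,u'$, let $m_j=\min\{\varphi_j(u),\varphi_j(u')\}$. Then
\[
\Phi[w](u)=\Bigl(1-\sum_jm_j\Bigr)\Phi(u)+\sum_jm_jw_j+\sum_j(\varphi_j(u)-m_j)(w_j-\Phi(u)).
\]
Subtracting the same identity for $u'$ yields
\[
\norm{\Phi[w](u)-\Phi[w](u')}\le\Lambda\norm{u-u'}+(\beta+3\Lambda\tau)\sum_j|\varphi_j(u)-\varphi_j(u')| .
\]
Now apply (E2).
\end{proof}

For each $\delta$ let $E^\delta$ be an encoding layer of amplitude $\tau(\delta)$. We call weights $w=w^\delta$ \emph{admissible} if $\norm{w_j-\Phi_0(z_j)}\le4L\tau(\delta)$ for all $j$. The corresponding \emph{encoded networks} are
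\begin{equation}\label{eq:method}
H^\delta(y)=E^\delta(y,G^\delta(y)),\qquad\Phi^\delta=\Phi_0[w^\delta],\qquad R^\delta=\Phi^\delta H^\delta .
\end{equation}

\begin{theorem}[Convergence]\label{thm:conv}
Let $\tau(\delta)\to0$. For all admissible weights, $(R^\delta)$ is a family of regularizing networks with limit $\Phi_0$, and
\begin{equation}\label{eq:bounds}
\norm{H^\delta-G^\delta}_\infty\le\tau(\delta),\quad\Lip(\Phi^\delta)\le(1+7c_0)L,\quad\norm{\Phi^\delta-\Phi_0}_\infty\le7L\tau(\delta).
\end{equation}
If $G^\delta$ is continuous, then so are $H^\delta$ and $R^\delta$.
\end{theorem}

\begin{proof}
The bounds follow from (E1) and Lemma~\ref{lem:net}, and they imply (R1)--(R3). The last claim holds because $E^\delta$ and $\Phi^\delta$ are continuous.
\end{proof}

\section{Convergence rates}\label{sec:rates}

We now choose the weights so as to make the error as small as possible.

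\subsection{Reconstruction error and minimax error}

\begin{definition}[Minimax error]
For $M\subseteq D$, a pair $(x,y)\in M\times Y$ with $\norm{F(x)-y}\le\delta$ is called a $\delta$-pair of $M$. For $R\colon Y\to X$ we set
\begin{align*}
\Err(R,\delta,M)&=\sup\{\norm{R(y)-x}\mid(x,y)\text{ is a $\delta$-pair of }M\},\\
\Err^*(\delta,M)&=\inf\{\Err(R,\delta,M)\mid R\colon Y\to X\}.
\end{align*}
\end{definition}

No regularity of $R$ is required in the infimum. By the triangle inequality,
\begin{equation}\label{eq:two}
\norm{x-x'}\le2\,\Err^*(\delta,M)\quad\text{if $(x,y)$ and $(x',y)$ are $\delta$-pairs of $M$.}
\end{equation}
A \emph{chain} is a collection of sets that is totally ordered by inclusion, such as a scale of smoothness classes.

\subsection{Rates for the encoded networks}

\begin{assumption}[Uniform convergence of the first step]\label{ass}
We have $X_0\subseteq Z$ and $\Err(G^\delta,\delta,X_0)\le\tau(\delta)$, where $0<\tau(\delta)\to0$ as $\delta\to0$. We write $M_0=\Phi_0(X_0)$.
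\end{assumption}

For $\tau(\delta)=C\delta^r$ this is the first of the three conditions in \cite[Assumption 3.3]{BHHS}. By data consistency, $(z,y)$ is a $\delta$-pair of $X_0$ whenever $z\in X_0$ and $(\Phi_0(z),y)$ is a $\delta$-pair of $M_0$. Consequently
\begin{equation}\label{eq:base}
\Err(\Phi_0G^\delta,\delta,M_0)\le L\tau(\delta).
\end{equation}

\begin{lemma}\label{lem:weights}
Let $G\colon Y\to X$, $\Lip(\Phi)\le\Lambda$ and $N\subseteq D$ satisfy $\Err(\Phi G,\delta,N)\le\eps$. Let $E$ be an encoding layer of amplitude $\tau$ and resolution $\kappa\delta$, and put $H(y)=E(y,G(y))$. For every $M\subseteq N$ there are weights with $\norm{w_j-\Phi(z_j)}\le2(\eps+\Lambda\tau)$ and
\[
\Err(\Phi[w]H,\delta,M)\le(1+\kappa)\,\Err^*((1+\kappa)\delta,M).
\]
With an extra factor $2$ on the right, one such choice of weights works for all members of a given chain of subsets of $N$.
\end{lemma}

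\begin{proof}
Let $M_j$ be the set of all $x$ that occur in a $\delta$-pair $(x,y)$ of $M$ with $\varphi_j(H(y))>0$. By (E3), $\Phi[w]H(y)=\sum_j\varphi_j(H(y))w_j$ is a convex combination of the weights. Hence
\begin{equation}\label{eq:cells}
\Err(\Phi[w]H,\delta,M)\le\sup_j\sup_{x\in M_j}\norm{x-w_j}.
\end{equation}
Again by (E3), every $x\in M_j$ satisfies
\begin{equation}\label{eq:loc}
\norm{F(x)-y_j}\le(1+\kappa)\delta,\qquad\norm{x-\Phi(z_j)}\le\eps+\Lambda\tau .
\end{equation}
Write $\rad A=\inf_{c\in X}\sup_{x\in A}\norm{x-c}$. Testing with $c=R(y_j)$ for arbitrary $R\colon Y\to X$, the first inequality in \eqref{eq:loc} gives $\rad M_j\le\Err^*((1+\kappa)\delta,M)$.

If $M_j$ is empty, take $w_j=\Phi(z_j)$. Otherwise choose $w_j$ with
\[
\sup_{x\in M_j}\norm{x-w_j}\le\min\{(1+\kappa)\rad M_j,\ \eps+\Lambda\tau\}.
\]
This is possible because each of the two bounds is achieved by some point: the first by the definition of $\rad$ (a set of radius zero is a singleton), and the second by $\Phi(z_j)$. The first assertion now follows from \eqref{eq:cells} and \eqref{eq:loc}.

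Next let $M$ range over a chain, and fix $j$. The nonempty sets $M_j$ form a chain $\mathcal A$. If there are none, take $w_j=\Phi(z_j)$. Otherwise let $d=\inf_{A\in\mathcal A}\rad A$.

If $d>0$, choose $A_0\in\mathcal A$ with $\rad A_0\le(1+\kappa)d$ and any $w_j\in A_0$. Every $A\in\mathcal A$ contains $A_0$ or is contained in it, so
\[
\sup_{x\in A}\norm{x-w_j}\le2\max\{\rad A,\rad A_0\}\le2(1+\kappa)\rad A .
\]
If $d=0$, the closures of the sets in $\mathcal A$ are nested and have arbitrarily small diameters. By completeness they have a common point $w_j$, and then $\sup_{x\in A}\norm{x-w_j}\le2\rad A$ for all $A\in\mathcal A$. In both cases $\norm{w_j-\Phi(z_j)}\le\eps+\Lambda\tau$ by \eqref{eq:loc}, and \eqref{eq:cells} finishes the proof.
\end{proof}

\begin{theorem}[Minimax error of regularizing networks]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\kappa=\kappa(\delta)>0$ be arbitrary, and let $E^\delta$ be encoding layers of amplitude $\tau(\delta)$ and resolution $\kappa\delta$. The regularizing networks \eqref{eq:method} satisfy \eqref{eq:bounds} and have the following properties.
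\begin{enumerate}
\item For all admissible weights, $\Err(R^\delta,\delta,M_0)\le6L\tau(\delta)$.
\item For every $M\subseteq M_0$ there are admissible weights such that, for all $\delta$,
\[
\Err^*(\delta,M)\le\Err(R^\delta,\delta,M)\le(1+\kappa)\,\Err^*((1+\kappa)\delta,M).
\]
\item For every chain $\mathcal C$ of subsets of $M_0$ there are admissible weights such that, for all $\delta$ and all $M\in\mathcal C$,
\[
\Err(R^\delta,\delta,M)\le2(1+\kappa)\,\Err^*((1+\kappa)\delta,M).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:conv} gives \eqref{eq:bounds}. By \eqref{eq:base}, Lemma~\ref{lem:weights} applies with $G=G^\delta$, $\Phi=\Phi_0$, $\Lambda=L$, $N=M_0$ and $\eps=L\tau(\delta)$. The weights it provides are admissible, which proves (b) and (c). Part (a) follows from \eqref{eq:cells} and \eqref{eq:loc} with $M=M_0$.
\end{proof}

Part (a) is the rate \eqref{eq:old}, valid without any training of the weights. The restriction of (b) and (c) to subsets of $\Phi_0(Z)$ is unavoidable, because regularizing networks converge to $\Phi_0G_0F(x)$. Up to a factor $2$, optimal weights can be taken directly from a training set.

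\begin{example}[Finitely many training signals]
Let $F$ be continuous and $M\subseteq M_0$ compact. There is a finite set $T\subseteq M$ such that each $x\in M$ has some $t\in T$ with $\norm{x-t}\le L\tau(\delta)$ and $\norm{F(x)-F(t)}\le\kappa\delta$. Let $w_j$ be any $t\in T$ with
\[
\norm{F(t)-y_j}\le(1+2\kappa)\delta,\qquad\norm{t-\Phi_0(z_j)}\le4L\tau(\delta),
\]
and let $w_j=\Phi_0(z_j)$ if there is none. By \eqref{eq:loc}, such a $t$ exists when $M_j\ne\emptyset$. Then \eqref{eq:two} and \eqref{eq:cells} give $\Err(R^\delta,\delta,M)\le2\,\Err^*((1+2\kappa)\delta,M)$.
\end{example}

\subsection{Rates in Hilbert spaces}

In a Hilbert space one can decide which rates are attainable after a given first step. We use Kirszbraun's theorem: a nonexpansive map from a subset of one Hilbert space into another has a nonexpansive extension to the whole space \cite{BL}. Absorbing additive errors into extra orthogonal coordinates, as below, is a standard device.

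\begin{lemma}\label{lem:crit}
Let $X$ be a Hilbert space and let Assumption~\ref{ass} hold. Fix $\delta$, $K>0$, a chain $\mathcal C$ of subsets of $M_0$ and numbers $\eps_M\ge0$. Suppose that
\begin{equation}\label{eq:crit}
\norm{x-x'}\le K\norm{G^\delta(y)-G^\delta(y')}+\eps_M
\end{equation}
for all $M\in\mathcal C$ and all $\delta$-pairs $(x,y)$, $(x',y')$ of $M$. Then there is $\Phi^\delta$ with $\Lip(\Phi^\delta)\le\sqrt2K+2L$, $\norm{\Phi^\delta-\Phi_0}_\infty\le L\tau(\delta)$ and $\Err(\Phi^\delta G^\delta,\delta,M)\le\sqrt2\,\eps_M$ for all $M\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $I$ be the set of triples $i=(M,x,y)$ with $M\in\mathcal C$ and $(x,y)$ a $\delta$-pair of $M$. Put $x_i=x$ and $\zeta_i=\sqrt2\,(KG^\delta(y),\eps_Me_i)\in X\oplus\ell^2(I)$. For $i\ne k$, squaring \eqref{eq:crit} for the larger of the two classes gives $\norm{x_i-x_k}\le\norm{\zeta_i-\zeta_k}$. Let $T$ be a nonexpansive extension of $\zeta_i\mapsto x_i$, and put $\Psi(u)=T(\sqrt2Ku,0)$. Then $\Lip(\Psi)\le\sqrt2K$, and $\norm{\Psi G^\delta(y)-x}\le\sqrt2\,\eps_M$ for every triple.

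Let $\Pi$ be the metric projection onto the closed ball of radius $L\tau(\delta)$ about $0$, and set $\Phi^\delta=\Phi_0+\Pi\circ(\Psi-\Phi_0)$. The first two bounds are immediate. The point $\Phi^\delta G^\delta(y)$ is the projection of $\Psi G^\delta(y)$ onto a ball that contains $x$, by \eqref{eq:base}. So it is no farther from $x$ than $\Psi G^\delta(y)$ is.
\end{proof}

Conversely, \eqref{eq:crit} holds as soon as some $K$-Lipschitz network achieves the errors $\eps_M/2$. The lemma also yields an explicit encoding that is Lipschitz continuous.

\begin{corollary}[Lipschitz encoding]\label{cor:lip}
Let $X,Y$ be Hilbert spaces and let Assumption~\ref{ass} hold with $X_0$ relatively compact. There is a regularization method $(H^\delta)$ for $G_0$ with
\[
\Err(H^\delta,\delta,X_0)\le3\tau(\delta),\qquad\Lip(H^\delta)\le\Lip(G^\delta)+\tau(\delta)/\delta
\]
and the following property. For every chain $\mathcal C$ of subsets of $M_0$ there are regularizing networks $\Phi^\delta H^\delta$ with limit $\Phi_0$ such that $\Lip(\Phi^\delta)\le15L$ and $\Err(\Phi^\delta H^\delta,\delta,M)\le3\,\Err^*(2\delta,M)$ for all $M\in\mathcal C$.
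\end{corollary}

\begin{proof}
Write $\tau=\tau(\delta)$. Choose finite-rank orthogonal projections $P_\delta$ that tend strongly to the identity and satisfy $\norm{z-P_\delta z}\le\tau$ on $X_0$. The Gaussian kernel on $Y$ is positive definite \cite{Sch}, and $Y$ is separable. Hence there is $\psi\colon Y\to\ker P_\delta$ with $\ip{\psi(y)}{\psi(y')}=\exp(-\norm{y-y'}^2/2)$. This map is nonexpansive, $\norm{\psi(y)}=1$, and $\norm{\psi(y)-\psi(y')}\ge3/4$ if $\norm{y-y'}\ge1$. Therefore
\[
H^\delta(y)=P_\delta G^\delta(y)+\tau\,\psi(y/\delta)
\]
is a regularization method with the two stated bounds.

Take $\delta$-pairs $(x,y)$, $(x',y')$ of $M$ and let $d=\norm{H^\delta(y)-H^\delta(y')}$. If $\norm{y-y'}\ge\delta$, then $d\ge3\tau/4$ by orthogonality, so $\norm{x-x'}\le L(d+6\tau)\le9Ld$. Otherwise $\norm{x-x'}\le2\,\Err^*(2\delta,M)$ by \eqref{eq:two}. Apply Lemma~\ref{lem:crit} to $H^\delta$ and $3\tau$, with $K=9L$.
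\end{proof}

For $\tau(\delta)\asymp\delta^r$ the additional Lipschitz constant has order $\delta^{r-1}$. This is also the order of the usual bound $\alpha^{-1/2}$ for a spectral method tuned to the rate $\delta^r$, for which $\alpha\asymp\delta^{2-2r}$.

\section{Considered inverse problems}\label{sec:problems}

We study two classes of problems. For the first the encoding layer can be omitted, and for the second it cannot.

\subsection{Forward maps with a Lipschitz derivative}

We use the classical setting of nonlinear Tikhonov regularization \cite[Chapter 10]{EHN}. Let $X,Y$ be Hilbert spaces and let $D$ be closed and convex. Let $F$ be weakly sequentially closed and Fr\'echet differentiable, with $\norm{F'(u)-F'(u')}\le\gamma\norm{u-u'}$ on $D$. Fix $x_0\in X$ and assume that for each $y\in F(D)$ the solution $G_0(y)$ closest to $x_0$ is unique. Then any choice
\begin{equation}\label{eq:tik}
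G^\delta(y)\in\operatorname*{arg\,min}_{u\in D}\ \norm{F(u)-y}^2+\delta\norm{u-x_0}^2
\end{equation}
defines a regularization method for $G_0$ \cite[Theorem 10.3]{EHN}. Fix $\rho>0$ with $\gamma\rho<1$, and for $\mu\ge1/2$ define the source sets
\[
X_\mu=\{z\in D\mid\norm{F'(z)}\le1,\ z-x_0=(F'(z)^*F'(z))^\mu\omega\text{ for some }\norm\omega\le\rho\}.
\]
The bound on $F'(z)$ is the usual scaling. It makes these sets decrease with $\mu$.

\begin{theorem}[Post-processing removes saturation]\label{thm:tik}
With $G^\delta$ as in \eqref{eq:tik}, there are regularizing networks $\Phi^\delta G^\delta$ with $\Lip(\Phi^\delta)\le14L/(1-\gamma\rho)$ and $\norm{\Phi^\delta-\Phi_0}_\infty=\Oh(\delta^{1/2})$ such that
\[
\Err(\Phi^\delta G^\delta,\delta,\Phi_0(X_\mu))=\Oh\bigl(\delta^{2\mu/(2\mu+1)}\bigr)\qquad\text{for every }\mu\ge1/2 .
\]
\end{theorem}

\begin{proof}
Constants $C$ depend only on $\mu,\gamma,\rho$. Put $\nu=\mu-1/2$ and $\theta=2\nu/(2\nu+1)\in[0,1)$. Let $z\in X_\mu$ and $A=F'(z)$. By polar decomposition, $z-x_0=A^*v$, where $v=(AA^*)^\nu\omega$ for some $\omega\in Y$ with $\norm\omega\le\rho$. In particular $\norm v\le\rho$.

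\emph{Step 1: The classical estimate.}
For $u\in D$, Taylor's formula gives $\norm{F(u)-F(z)-A(u-z)}\le\frac\gamma2\norm{u-z}^2$. Hence
\begin{align*}
\norm{u-x_0}^2-\norm{z-x_0}^2&=\norm{u-z}^2+2\ip{v}{A(u-z)}\\
&\ge(1-\gamma\rho)\norm{u-z}^2-2\rho\norm{F(u)-F(z)}.
\end{align*}
This shows that $z=G_0F(z)$. Let $\norm{y-F(z)}\le\delta$ and $u=G^\delta(y)$. Comparing $u$ with $z$ in \eqref{eq:tik}, we find
\[
(\norm{F(u)-y}-\rho\delta)^2+\delta(1-\gamma\rho)\norm{u-z}^2\le(1+\rho)^2\delta^2 .
\]
Thus
\begin{equation}\label{eq:classical}
\norm{u-z}^2\le C\delta,\qquad\norm{F(u)-F(z)}\le C\delta,
\end{equation}
and Assumption~\ref{ass} holds for the set $X_{1/2}$ with $\tau(\delta)=C\delta^{1/2}$.

\emph{Step 2: Comparing source elements.}
Let $z'\in X_\mu$, with corresponding $B=F'(z')$, $v'$ and $\omega'$. Put $h=z-z'$, $\xi=v-v'$ and $\Delta=F(z)-F(z')$, and assume $h\ne0$. Since $h=A^*v-B^*v'$,
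\begin{gather}
\norm h^2=\ip{v}{Ah}-\ip{v'}{Bh}\le\ip\xi\Delta+\gamma\rho\norm h^2,\label{eq:h}\\
\norm{A^*\xi}=\norm{h+(B-A)^*v'}\le2\norm h.\label{eq:Axi}
\end{gather}
We claim that
\begin{equation}\label{eq:xi}
\norm\xi\le C\norm h^\theta .
\end{equation}
This is clear for $\nu=0$. For $\nu>0$ we use a theorem of Aleksandrov and Peller \cite{AP}: if $f$ is $\theta$-H\"older on $\R$ with $0<\theta<1$, then $\norm{f(S)-f(T)}\le C_f\norm{S-T}^\theta$ for all bounded self-adjoint $S,T$. Apply it to $f(t)=\min\{|t|,1\}^{2\nu}$ and to the operators $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$ on the complexification of $Y\oplus X$. This gives $\norm{(AA^*)^\nu-(BB^*)^\nu}\le C\norm h^\theta$, and hence
\[
\norm{\xi-(AA^*)^\nu(\omega-\omega')}\le C\norm h^\theta .
\]
Let $P$ be the spectral projection of $AA^*$ for $[0,\sigma^2]$. Then $\norm{P\xi}\le2\rho\sigma^{2\nu}+C\norm h^\theta$, and $\norm{\xi-P\xi}\le2\norm h/\sigma$ by \eqref{eq:Axi}. The choice $\sigma=\norm h^{1/(2\nu+1)}$ proves \eqref{eq:xi}.

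\emph{Step 3: Verifying \eqref{eq:crit}.}
Let $\norm{y'-F(z')}\le\delta$, $u'=G^\delta(y')$ and $d=\norm{u-u'}$. Integrating $F'$ along the segment from $u$ to $u'$ gives
\[
\norm{F(u)-F(u')-A(u-u')}\le\gamma\norm{u-z}d+\tfrac\gamma2d^2\le\gamma d^2+\tfrac\gamma2\norm{u-z}^2 .
\]
By \eqref{eq:classical}, $\norm{\Delta-A(u-u')}\le\gamma d^2+C\delta$. Insert this into \eqref{eq:h}, and use \eqref{eq:Axi}, \eqref{eq:xi} and $\gamma\norm\xi\le2$. We obtain
\[
(1-\gamma\rho)\norm h^2\le2\norm hd+2d^2+C\delta\norm h^\theta .
\]
If $\norm h>8d/(1-\gamma\rho)$, the first two terms on the right add up to at most half of the left side, so $\norm h^{2-\theta}\le C\delta$. Since $1/(2-\theta)=2\mu/(2\mu+1)$, in all cases
\[
\norm{\Phi_0(z)-\Phi_0(z')}\le L\norm h\le\frac{8L}{1-\gamma\rho}\,d+CL\,\delta^{2\mu/(2\mu+1)} .
\]
The coefficient of $d$ does not depend on $\mu$. Lemma~\ref{lem:crit}, applied to the chain $(\Phi_0(X_\mu))_{\mu\ge1/2}$, completes the proof.
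\end{proof}

The case $\mu=1/2$ is the rate of \cite[Corollary 3.6]{BHHS}. Already for linear compact operators of infinite rank, the exponents $2\mu/(2\mu+1)$ are optimal, while Tikhonov regularization saturates at $\delta^{2/3}$ for every parameter choice \cite{EHN}. Newton type methods with higher qualification are known to give order optimal rates under a Lipschitz condition on $F'$ \cite{JT}. They work with the data, whereas the networks in Theorem~\ref{thm:tik} receive only one Tikhonov reconstruction.

\subsection{Problems with H\"older stability}

Let $0<r<s<1$. An \emph{$(r,s)$-problem} is an instance of Assumption~\ref{ass}, together with a class $M\subseteq M_0$, such that:
\begin{itemize}
\item $X$ is a Hilbert space, $F$ is Lipschitz and $\tau(\delta)=\Oh(\delta^r)$;
\item $G^\delta$ maps into $D$, and $\norm{FG^\delta(y)-F(x)}\le C\delta$ for all $\delta$-pairs of $M$;
\item $\norm{x-x'}\le C\norm{F(x)-F(x')}^s$ for all $x,x'\in M$.
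\end{itemize}
Choosing any element of $M$ compatible with the data shows that $\Err^*(\delta,M)=\Oh(\delta^s)$. For $a\in(0,\infty]$ and $b\ge0$, we say that a method $\Phi^\delta H^\delta$ has \emph{type $(a,b)$} if
\[
\norm{H^\delta-G^\delta}_\infty=\Oh(\delta^a),\qquad\Lip(\Phi^\delta)=\Oh(\delta^{-b}).
\]
Here $a=\infty$ means $H^\delta=G^\delta$. The perturbation is otherwise arbitrary and may depend on $F$ and $M$.

\begin{theorem}[Exact trade-off]\label{thm:sharp}
Define
\[
q=\min\Bigl\{s,\max\Bigl\{r,\frac{bs}{1-s}\Bigr\}\Bigr\},\qquad
q^*=\begin{cases}s&\text{if }a\le q+b,\\ q&\text{if }a>q+b.\end{cases}
\]
\begin{enumerate}
\item Every $(r,s)$-problem has a method of type $(a,b)$ with error $\Oh(\delta^{q^*})$ on $M$.
\item There is an $(r,s)$-problem, with $F$ linear, compact and injective, for which every method of type $(a,b)$ satisfies $\liminf_{\delta\to0}\delta^{-q^*}\Err(\Phi^\delta H^\delta,\delta,M)>0$.
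\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Lambda=\delta^{-b}$. Distinguishing whether or not $d\ge\Lambda^{-1/(1-s)}$ shows that $d^s\le\Lambda d+\Lambda^{-s/(1-s)}$ for all $d\ge0$. For two $\delta$-pairs of $M$ and $d=\norm{G^\delta(y)-G^\delta(y')}$, it follows that
\[
\norm{x-x'}\le C(d+\delta)^s\le C\Lambda d+C\bigl(\delta^{bs/(1-s)}+\delta^s\bigr).
\]
Take the network from Lemma~\ref{lem:crit}, or $\Phi_0$ if that has the smaller error. This is a method of type $(\infty,b)$ with error $\Oh(\delta^q)$.

If $a\le q+b$, apply Lemma~\ref{lem:weights} to this method, with $N=M$, amplitude $\delta^a$ and $\kappa=1$. The new error is at most $2\,\Err^*(2\delta,M)=\Oh(\delta^s)$. By Lemma~\ref{lem:net}, the new Lipschitz constant is $\Oh(\delta^{-b}+\delta^{q-a})=\Oh(\delta^{-b})$.

(b) Let $D=X=Y=\ell^2$ with orthonormal basis $(e_n)_{n\ge0}$. Put $t_n=2^{-n}$ and $Fe_n=\sigma_ne_n$, where $\sigma_n=t_n^{1/r-1}$. Let $\Phi_0$ be the identity and
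\[
M=X_0=\{0\}\cup\{x_n\mid n\ge1\},\qquad x_n=t_n^{1/s}e_0+t_ne_n .
\]
Let $G^\delta$ be the truncated singular value decomposition that retains the singular values $\sigma_n\ge\delta^{1-r}$. We have $x_n=F^{r/(1-r)}(t_n^{1/s}e_0+e_n)$, and the vector in brackets has norm at most $2$. So all $\delta$-pairs of $M$ satisfy $\norm{G^\delta y-x}\le3\delta^r$ and $\norm{FG^\delta y-Fx}\le3\delta$. If $x'=0$, or $x'=x_m$ with $m>n$, then $\norm{x_n-x'}\le2t_n$ and $\norm{Fx_n-Fx'}\ge t_n^{1/s}/2$. Hence this is an $(r,s)$-problem.

We have $\norm{Fx_n}\le2t_n^{1/s}$. Take the largest $t_n\le(\delta/2)^s$ and apply \eqref{eq:two} to $x_n$ and $0$ with $y=0$. This gives $\Err^*(\delta,M)\ge\frac14(\delta/2)^s$, which settles the case $q^*=s$.

In the remaining case $a>q+b$ and $q=\max\{r,bs/(1-s)\}$. Suppose that $\Lip(\Phi^\delta)\le C_1\delta^{-b}$. Fix $c\in(0,1/2]$ with $C_1c^{(1-s)/s}\le1/2$, and choose $n$ with $c\delta^q/2<t_n\le c\delta^q$. Then $\Lip(\Phi^\delta)\,t_n^{1/s}\le t_n/2$. For $y=t_n^{1/s}e_0$ we have $\norm{Fx_n-y}=t_n^{1/r}\le\delta$ and $G^\delta y=y$. The $\delta$-pairs $(x_n,y)$ and $(0,0)$ therefore give
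\begin{align*}
2\,\Err(\Phi^\delta H^\delta,\delta,M)&\ge\norm{x_n}-\Lip(\Phi^\delta)\norm{H^\delta(y)-H^\delta(0)}\\
&\ge t_n-\Lip(\Phi^\delta)\bigl(t_n^{1/s}+\Oh(\delta^a)\bigr)\ge\tfrac c4\delta^q-\Oh(\delta^{a-b}).
\end{align*}
Since $a-b>q$, the claim follows.
\end{proof}

For $b=0$ the exponent jumps from $r$ to $s$ exactly at $a=r$. In this case the last display also shows that every perturbation of size $o(\delta^r)$ leaves an error of order $\delta^r$. The amplitude in Theorem~\ref{thm:main} is thus of the smallest possible order.

\section{Conclusion}\label{sec:concl}

A slowly converging first step need not limit the accuracy of regularizing networks. After a problem-independent perturbation of the size of its error, uniformly Lipschitz networks with a data-consistent limit reach the minimax error. They also adapt to any nested scale of classes at the cost of a factor $2$. Smaller perturbations do not suffice in general, whereas nonlinear Tikhonov regularization needs none on H\"older source sets. Two questions remain open: whether Corollary~\ref{cor:lip} has an analogue in general Banach spaces, and how large a finite architecture must be to realize these bounds.

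\end{document}
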